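# Concave Surrogate Solutions Span the Maximum Score Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly concave surrogates of the maximum score criterion yield root-$n$ normal estimators, and they identify the true coefficients under index and linearity conditions. We ask what the surrogate solutions reveal when only the conditional median restriction is imposed on the error. Under support and tail conditions on the regressors, the true coefficient vector satisfies every scale-invariant analytic equation that the solutions satisfy along a one-parameter family of surrogates. In particular, it lies in their linear span, even when all of them are biased. A randomly drawn surrogate therefore almost surely misses no relevant regressor, and its agreement with any given surrogate certifies both. No fixed finite list of surrogates has these properties, even with normal regressors. The exponential tail condition cannot be weakened to a stretched exponential one.

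## 1 Introduction

The maximum score method (Manski, 1975, 1985) allows arbitrary heteroskedasticity in binary choice models. The price is a nonconcave criterion and cube-root asymptotics (Kim and Pollard, 1990). Liu, Liu, Sasaki, and Wan (2026), henceforth LLSW, replace the indicator in the criterion by a strictly concave surrogate and obtain root-$n$ normality. Their key condition, (T.1.2), is that the surrogate solution classifies as the true parameter does.

The standard route to such a condition assumes that the choice probability depends on a single index, and that the regressors have a linear conditional mean given that index. Ruud (1983) and Li and Duan (1989) introduced this route. Vijaykumar and Lazar Reich (2022), Chang, Park, and Yan (2026), and LLSW give recent versions. Without such assumptions, convex losses can miss the true linear classifier (Long and Servedio, 2010; Awasthi et al., 2015; Diakonikolas, Gouleakis, and Tzamos, 2019). Elliott, Ghanem, and Krüger (2016) give symmetry conditions under which different scoring rules agree despite misspecification.

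This paper reasons in the opposite direction, from the surrogate solutions to the parameter. LLSW offer a whole class of surrogates, so a researcher can try several. Suppose that they all give the same direction, or that they all give a zero coefficient to some regressor. Must the maximum score parameter do the same?

We show that it must. It suffices to examine an explicit one-parameter path of surrogates, over any short interval. Every scale-invariant analytic equation that holds along the path holds at the true parameter, and two populations with different parameters cannot share a path (Theorem 1). No index or linearity condition is used. We also obtain a necessary and sufficient condition for all surrogates to be valid (Theorem 2), and a check on root-$n$ inference that requires only two concave programs (Corollary 1).

Two counterexamples delimit these results. Any fixed finite list of surrogates can agree on a direction that is nearly orthogonal to the truth. With tails slightly heavier than exponential, all surrogates can ignore a relevant regressor.

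The proof continues the path into a region where the criterion is no longer concave and resembles the smoothed score of Horowitz (1992). There, every stationary point is close in direction to the true parameter. This step adapts an idea of Diakonikolas, Kontonis, Tzamos, and Zarifis (2020). A parity argument, in the tradition of analytic bifurcation theory (Dancer, 1973; Buffoni and Toland, 2003), carries equations from the concave region to those stationary points. Drawing a tuning parameter at random to exploit analyticity goes back to Bierens (1990), and comparing two estimators goes back to Hausman (1978). To our knowledge, the resulting link between biased concave solutions and the maximum score parameter is new.

**Organization:** Section 2 defines the path, and Section 3 states the main results. Section 4 gives primitive conditions and the counterexamples. Section 5 treats inference, and Section 6 closes with the scope of the results. Proofs are collected in the appendix.

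## 2 Maximum Score and a Path of Surrogates

Let $Y=1\{X'b_0+\varepsilon\ge0\}$ with $\mathrm{Median}(\varepsilon|X)=0$, where $X\in\mathbb R^d$, $d\ge2$, and $\|b_0\|=1$. Write
$$\eta(x)=\Pr(Y=1|X=x),\qquad w(x)=(2\eta(x)-1)\,x'b_0,\qquad Z=(2Y-1)X.$$

**Assumption 2.1 (Model):** (i) $w(X)>0$ a.s. (ii) $0<\eta(X)<1$ a.s. (iii) $\mathbb E[XX']$ is finite and nonsingular.

Part (i) is the strict form of the median restriction. It holds if $\Pr(X'b_0=0)=0$ and $F_{\varepsilon|X}$ is strictly increasing at zero. Parts (ii) and (iii) imply
$$c_0:=\min_{\|\theta\|=1}\mathbb E[(Z'\theta)_-]>0,\qquad\text{where } u_-=\max\{-u,0\}.$$

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is strictly concave, strictly increasing, differentiable, and bounded above, and if $\mathbb E|\phi(X'b)|<\infty$ for all $b$. The logistic, pseudo-Huber, and probit scores of LLSW are admissible. The surrogate objective is
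$$Q_\phi(b)=\mathbb E[\phi(Z'b)].$$
It is strictly concave with gradient $\mathbb E[Z\phi'(Z'b)]$, and it satisfies $Q_\phi(b)\le\sup\phi-\phi'(0)c_0\|b\|$. Hence it has a unique maximizer $b_\phi\in\mathbb R^d$. This is the solution of LLSW whenever their parameter ball is large enough.

Because $b_0'\nabla Q_\phi(0)=\phi'(0)\mathbb E[w(X)]>0$, the vector $b_\phi$ is neither zero nor a negative multiple of $b_0$. Put $\theta_\phi=b_\phi/\|b_\phi\|$, and call $\phi$ *valid* if $\theta_\phi=b_0$.

**Assumption 2.2 (Generating Density):** $g$ is an even, positive, continuously differentiable probability density with $\int|u|g(u)du<\infty$ and $|g'|\le Lg$ for some $L<\infty$.

Let $G$ be the distribution function of $g$, and define
$$\phi_t(u)=-\int_u^\infty(1-G(v))\,dv-t\,(1-G(u)).$$
Then $\phi_t'=1-G+tg$ and $\phi_t''=-g+tg'$, so $\phi_t$ is admissible for $0\le t<1/L$. Fix $\tau\in(0,1/L)$. For $t\in[0,\tau]$, write $b(t)=b_{\phi_t}$ and $\theta(t)=\theta_{\phi_t}$. Three examples follow.

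1. **Logistic path:** $G(u)=1/(1+e^{-u})$ and $L=1$. Here $\phi_0$ is the logistic score, and $-\phi_t$ is the Poly-1 loss of Leng et al. (2022).
2. **Pseudo-Huber path:** $G(u)=(1+u/\sqrt{a^2+u^2})/2$ and $L=3/(2a)$. Here $2\phi_0$ is the pseudo-Huber score.
3. **Band-limited path:** $g(u)\propto\{(u-\sin u)/u^3\}^2$. The ratio $g'/g$ is continuous and vanishes at infinity, so $L$ is finite.

Finally, define for every real $t$
$$F(b,t)=\nabla Q_{\phi_t}(b)=\mathbb E\big[Z\{1-G(Z'b)+tg(Z'b)\}\big].$$
Values $t>\tau$ serve only as a device for the proofs. All estimands and estimators below come from strictly concave surrogates.

## 3 Main Results

### 3.1 Stationary Points at the Far End of the Path

**Assumption 3.1 (No Spurious Boundary):** Every unit vector $\theta\ne b_0$ satisfies at least one of the following conditions.

(i) $\displaystyle\liminf_{\tilde\theta\to\theta,\ \delta\downarrow0}\ \delta^{-1}\mathbb E\big[w(X)1\{|X'\tilde\theta|\le\delta\}\big]>0.$

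(ii) $\Pr(X'\theta=0)=0$ and $\mathbb E[X'b_0\operatorname{sgn}(X'\theta)]<\mathbb E[w(X)]$.

Condition (i) says that a wrong boundary passes through individuals whose choice probability differs from one half. Condition (ii) handles $\theta=-b_0$ and boundaries that miss the support. Section 4.1 gives primitive conditions.

**Lemma 1 (Stationary Points):** *Under Assumptions 2.1 and 2.2, the set $\{(b,t):F(b,t)=0,\ 0\le t\le T\}$ is compact for each $T$ and contains no point with $b=0$. If Assumption 3.1 also holds, then $F(b_k,t_k)=0$ and $t_k\to\infty$ imply $b_k/\|b_k\|\to b_0$.*

Appendix A.1 contains the proof.

### 3.2 Propagation of Equations Along the Path

Once concavity is lost, solutions of $F=0$ may fold, branch, or vanish in pairs. We therefore cannot simply follow $b(t)$ to large $t$. Instead, we count the solutions that satisfy a given equation.

**Assumption 3.2 (Analyticity):** $F$ is real analytic on $\mathbb R^{d+1}$.

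This assumption requires no smoothness of $\eta$ or of the law of $X$. Section 4.2 derives it from a tail condition.

**Lemma 2 (Parity):** *Let $\Omega\subseteq\mathbb R^p$ be open, and let $\Psi:\Omega\times\mathbb R\to\mathbb R^p$ and $R:\Omega\to\mathbb R$ be real analytic. Suppose that the following two conditions hold.*

*(L.2.1) The set $\{\Psi=0,\ 0\le t\le T\}$ is compact for each $T$.*

*(L.2.2) For each $t\in(0,\tau)$, $\Psi(\cdot,t)$ has exactly one zero. At this zero, $\det\partial_b\Psi\ne0$ and $R=0$.*

*Then, for all $t$ outside a discrete subset of $(0,\infty)$, some $b\in\Omega$ satisfies both $\Psi(b,t)=0$ and $R(b)=0$.*

The proof in Appendix A.2 shows that the number of nondegenerate common zeros stays odd, because nonreal zeros come in conjugate pairs.

### 3.3 Summary of the Main Theoretical Results

Lemma 2 carries an equation to large $t$, and Lemma 1 passes it to $b_0$.

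**Theorem 1:** *Suppose that Assumptions 2.1, 2.2, 3.1, and 3.2 hold, and let $\mathcal T\subseteq[0,\tau]$ be any infinite set.*

*(i) If $P$ is a real analytic function on the unit sphere and $P(\theta(t))=0$ for all $t\in\mathcal T$, then $P(b_0)=0$.*

*(ii) $b_0\in\operatorname{span}\{b(t):t\in\mathcal T\}$.*

*(iii) Let a second population satisfy the same assumptions, with parameter $\tilde b_0$ and path $\tilde\theta(t)$. If $\tilde\theta(t)=\theta(t)$ for all $t\in\mathcal T$, then $\tilde b_0=b_0$.*

In part (iii), the two populations may have different regressor and error distributions. Thus, the possibly biased directions $\theta(t)$ alone determine $b_0$.

Part (i) also says that an equation which fails at $b_0$ holds at only finitely many $t$. Let $t^*$ be drawn from a nonatomic distribution on $[0,\tau]$. Then the following statements hold with probability one.

- If $b_{0,j}\ne0$, then $b_j(t^*)\ne0$. To see this, take $P(\theta)=\theta_j$.
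- For any admissible $\phi$ chosen beforehand, $\theta(t^*)=\theta_\phi$ implies that both equal $b_0$. To see this, take $P(\theta)=1-\theta'\theta_\phi$.

When all admissible surrogates agree, analyticity is not needed.

**Theorem 2:** *Under Assumptions 2.1 and 3.1, the following statements are equivalent.*

*(a) All admissible surrogates have the same direction $\theta_\phi$.*

*(b) All admissible surrogates are valid.*

*(c) $\mathbb E[Z|Z'b_0]=\gamma\,Z'b_0$ a.s. for some $\gamma\in\mathbb R^d$.*

The implication from (c) to (b) is the Jensen argument of Li and Duan (1989) and LLSW. The new content is that (a) implies the other two statements. The index and linearity conditions of LLSW imply (c), but they are not necessary for it. For example, (c) holds by symmetry when $X$ is standard normal and $\eta(x)=G(x_1/(1+x_2^2))$. Appendices A.3 and A.4 prove the two theorems.

## 4 Primitive Sufficient Conditions and Counterexamples

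### 4.1 Sufficient Conditions for Assumption 3.1

**Proposition 1:** *Suppose that Assumption 2.1 holds in one of the following designs.*

*(i) $X$ has a density $f$, and $O$ is an open ball around the origin.*

*(ii) $X=(1,\tilde X')'$, where $\tilde X$ has a density $f$ vanishing outside a connected open set $O$, and*
$$\mathbb E[X'b_0|Y=0]<0<\mathbb E[X'b_0|Y=1].\tag{4.1}$$

*Suppose also that, on $O$, the functions $f$ and $\eta$ are continuous, $f>0$, and $\eta(x)\ne1/2$ whenever $x'b_0\ne0$. Then Assumption 3.1 holds.*

Design (i) is the local full support design of LLSW with continuity added. In design (ii), Theorem 1 gives a converse to the slope consistency results cited in Section 1. If the surrogate slopes are all proportional to one vector, then so is the true slope, whatever the surrogate intercepts may be.

Condition (4.1) says that the mean regressor of each choice group is classified correctly. It cannot simply be omitted. Let $\tilde X$ be uniform on $(-1,1)$, and let $2\eta-1=(\tilde x-1/2)k(\tilde x)$. Since $u(u-1/2)$ changes sign, we can choose a small positive continuous $k$ with $\int_{-1}^1u(u-1/2)k(u)du=0$. Then $\mathbb E[\tilde X|Y]=0$, and Jensen's inequality makes every surrogate slope zero.

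### 4.2 Sufficient Conditions for Assumption 3.2

**Proposition 2:** *Assumption 3.2 holds for all three paths in Section 2 if $X$ is bounded. It holds for the band-limited path if $\mathbb E[e^{\lambda\|X\|}]<\infty$ for some $\lambda>0$.*

The second case includes the normal and Laplace designs of LLSW, and every log-concave design. Appendices A.5 and A.6 prove Propositions 1 and 2.

### 4.3 A Fixed List of Surrogates Does Not Suffice

**Proposition 3:** *Let $X$ be standard normal or uniform on the unit ball. Fix finitely many admissible surrogates, and unit vectors $v$ and $b_0$ with $v'b_0>0$. There is a continuous $\eta$ satisfying Assumptions 2.1 and 3.1 for this $b_0$ such that $\theta_\phi=v$ for every $\phi$ in the list.*

Thus, exact agreement among the logistic, pseudo-Huber, and probit solutions is compatible with any angular bias below $90^\circ$. The proposition also shows that ellipticity and the median restriction do not imply (T.1.2), so the index assumption of LLSW is a separate restriction. Appendix A.7 gives the construction.

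### 4.4 The Tail Condition

**Proposition 4:** *For every $\beta\in(0,1)$, there is a model with $d=3$ that satisfies Assumptions 2.1 and 3.1 and $\mathbb E[\exp(\|X\|^\beta/2)]<\infty$, in which*
$$b_{0,3}\ne0\qquad\text{but}\qquad b_{\phi,3}=0\ \text{ for every admissible }\phi.$$

The exponent one in Proposition 2 is therefore sharp. For any smaller exponent, even the span of all surrogate solutions can miss $b_0$. Appendix A.8 gives the construction. In design (i), a researcher can avoid the problem by using $X/\sqrt{1+\|X\|^2}$ as the regressor. This transformation preserves $b_0$ and the conditions of Proposition 1.

## 5 Surrogate Estimation & Certified Inference

Given an i.i.d. sample, let $\widehat b(t)$ maximize $n^{-1}\sum_i\phi_t(Z_i'b)$, and let $\widehat\theta(t)$ be its direction. The first two derivatives of $\phi_t$ are bounded and continuous. Standard concave M-estimation theory (Newey and McFadden, 1994, Theorems 2.7 and 3.1) and the delta method show that $\widehat\theta(t)$ is root-$n$ normal around $\theta(t)$, whether or not $\phi_t$ is valid.

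Draw $t^*$ from a nonatomic distribution on $[0,\tau]$, independently of the sample. Define the agreement event
$$A_n=\big\{\|\widehat\theta(t^*)-\widehat\theta(0)\|\le n^{-1/2}\log n\big\}.$$
For a fixed vector $a$ that is not a multiple of $b_0$, let $CI_n$ be the usual sandwich interval for $a'\theta(0)$ at level $1-\alpha$.

**Corollary 1:** *Under the conditions of Theorem 1, the following statements hold conditionally on almost every $t^*$.*

*(i) With probability approaching one, $|\widehat\theta_j(t^*)|>n^{-1/2}\log n$ for every $j$ with $b_{0,j}\ne0$.*

*(ii) If $\phi_t$ is valid for all $t\in[0,\tau]$, then $\Pr(A_n)\to1$. Otherwise, $\Pr(A_n)\to0$.*

*(iii) $\limsup_n\Pr(A_n\text{ occurs and }a'b_0\notin CI_n)\le\alpha$.*

A researcher can thus report the root-$n$ interval only when $A_n$ occurs. Under the primitive conditions of LLSW, the interval is reported with probability approaching one. If heteroskedasticity biases the estimator, it is withheld with probability approaching one. Appendix A.9 contains the proof.

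## 6 Conclusions

Concave surrogates remain informative about the maximum score parameter when they are biased. Along an explicit path, their solutions span the parameter, determine it, and pass their analytic equations on to it. One randomly drawn surrogate then suffices to check another.

These results have two limits. First, they transfer equations, and only from the surrogates to $b_0$. Even with normal regressors, all surrogates can give a positive coefficient to a regressor whose true coefficient is zero (see the remark in Appendix A.8). Second, the guarantees are pointwise in the data-generating process. We do not bound the bias under approximate agreement, and Theorem 1(iii) does not supply a stable method for extrapolating the path.

## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 1

The bound $|g'|\le Lg$ gives $g(u)\le e^L\int_u^{u+1}g$. Hence $g$ is bounded and $|u|g(u)\to0$ as $|u|\to\infty$. By Markov's inequality, $C:=\sup_{u\ge0}u(1-G(u))$ is finite.

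Suppose that $F(b,t)=0$ with $t\ge0$. Since $g$ is even and $2G-1$ is odd, the equation $b_0'F=0$ reads
$$\mathbb E\big[X'b_0(2G(X'b)-1)\big]=\mathbb E[w(X)]+2t\,\mathbb E[w(X)g(X'b)].\tag{A.1}$$
Since $-u(1-G(u))=u_--|u|(1-G(|u|))$, the equation $b'F=0$ gives
$$c_0\|b\|\le C+t\,\mathbb E\big[|X'b|\,g(X'b)\big].\tag{A.2}$$
Equation (A.1) excludes $b=0$. Inequality (A.2) and the continuity of $F$ give compactness.

Now let $t_k\to\infty$, and write $b_k=\rho_k\theta_k$ with $\rho_k=\|b_k\|$. By (A.1),
$$\mathbb E[w(X)g(X'b_k)]\le\mathbb E\|X\|/(2t_k).\tag{A.3}$$
Thus $\mathbb E[w(X)1\{|X'b_k|\le M\}]\to0$ for each $M$. Because $w(X)>0$ a.s., it follows that $|X'b_k|\to\infty$ in probability. Consequently $\rho_k\to\infty$, and bounded convergence in (A.2) gives $\rho_k/t_k\to0$.

Pass to any subsequence along which $\theta_k\to\theta$. By (A.3),
$$\rho_k\,\mathbb E\big[w(X)1\{|X'\theta_k|\le1/\rho_k\}\big]\le\frac{\rho_k\,\mathbb E\|X\|}{2t_k\min_{|u|\le1}g(u)}\to0.$$
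So $\theta$ violates Assumption 3.1(i). If $\Pr(X'\theta=0)=0$, then dominated convergence in (A.1) gives $\mathbb E[X'b_0\operatorname{sgn}(X'\theta)]\ge\mathbb E[w(X)]$. So $\theta$ also violates Assumption 3.1(ii). Therefore $\theta=b_0$. ∎

### A.2 Proof of Lemma 2

We use two standard facts about analytic subsets of an open set $W\subseteq\mathbb C^{p+1}$ (Chirka, 1989, Chapter 1).

- Such a set is the locally finite union of its irreducible components, each of which is analytic and of pure dimension.
- On a one-dimensional component, a holomorphic function on $W$ either vanishes identically or has a closed discrete zero set.

**Step 1: Complexification.** Extend $\Psi$ and $R$ holomorphically to a conjugation-invariant open set $W$ with $W\cap\mathbb R^{p+1}=\Omega\times\mathbb R$, so that the extensions commute with conjugation. Put
$$D=\det\partial_b\Psi,\qquad A=\{(b,t)\in W:\Psi=0,\ R=0\}.$$
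Let $V$ be the union of the components of $A$ on which $D$ is not identically zero. It contains every point of $A$ with $D\ne0$.

Near such a point, the implicit function theorem shows that $\{\Psi=0\}$ is the graph of a holomorphic function of $t$. On this graph, $R$ either vanishes identically or has an isolated zero. Thus $A$ is locally either the graph or a single point. It follows that the components of $V$ are points or curves, and that $t$ is nonconstant on each curve.

Let $E$ consist of the point components of $V$ and the zeros of $D$ on $V$. By the two facts, $E$ is closed and discrete, and so is each fiber $V\cap\{t=t_0\}$. Near any point outside $E$, the set $V$ is a graph over $t$.

**Step 2: Local parity.** Let $N(t)$ count the real $b$ with $(b,t)\in A$ and $D(b,t)\ne0$. Fix $t_0>0$. By (L.2.1), the fiber of $V$ at $t_0$ has finitely many real points $(b_j,t_0)$. Choose disjoint closed complex balls $\Delta_j$ centered at $b_j$, and then $\delta\in(0,t_0)$, such that:

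- $\Delta_j\times\{|t-t_0|\le\delta\}$ lies in $W$ and contains no point of $E$, except possibly $(b_j,t_0)$;
- $V$ does not meet $\partial\Delta_j\times\{|t-t_0|\le\delta\}$;
- every real point of $V$ with $|t-t_0|\le\delta$ has $b\in\bigcup_j\Delta_j$.

Discreteness and closedness permit the first two requirements, and (L.2.1) permits the third.

Consider the part of $V$ with $b\in\Delta_j$ and $0<|t-t_0|<\delta$. Its projection to this punctured complex disc is a proper local homeomorphism. Since the punctured disc is connected, the fibers have a constant finite size $m_j\ge0$. For real $t$, conjugation permutes each fiber and fixes exactly its real points. Hence
$$N(t)\equiv\sum_jm_j\pmod 2\qquad\text{for all real }t\text{ with }0<|t-t_0|<\delta.$$

**Step 3: Global parity.** Assign to $t_0$ the parity just found. This assignment is locally constant, so it is constant on $(0,\infty)$. It is odd because $N(t)=1$ on $(0,\tau)$ by (L.2.2). Thus $N(t)\ge1$ outside a discrete set. ∎

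### A.3 Proof of Theorem 1

For $t\in[0,\tau]$, the vector $b(t)$ is the only zero of $F(\cdot,t)$, and $\partial_bF=\mathbb E[XX'\phi_t''(Z'b)]$ is negative definite. By the analytic implicit function theorem, $b(\cdot)$ is analytic on a neighborhood of $[0,\tau]$.

(i) Let $R(b)=P(b/\|b\|)$ on $\Omega=\mathbb R^d\setminus\{0\}$. The analytic function $R(b(t))$ has infinitely many zeros in $[0,\tau]$, so it vanishes throughout that interval. Lemma 1 supplies (L.2.1). Lemma 2 with $\Psi=F$ then gives $t_k\to\infty$ and $b_k$ such that $F(b_k,t_k)=0$ and $R(b_k)=0$. By Lemma 1 and continuity, $P(b_0)=0$.

(ii) Apply (i) to $P(\theta)=a'\theta$ for each $a$ orthogonal to the span.

(iii) Repeat the argument on $\Omega\times\Omega$ with
$$\Psi(b,\tilde b,t)=\big(F(b,t),\tilde F(\tilde b,t)\big),\qquad R(b,\tilde b)=1-\frac{b'\tilde b}{\|b\|\|\tilde b\|}.$$
The Jacobian is block diagonal and nonsingular for $t\in[0,\tau]$, so Lemma 2 applies. Lemma 1, applied to each population, gives $1-b_0'\tilde b_0=0$. ∎

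### A.4 Proof of Theorem 2

Under (c), conditional Jensen's inequality gives $Q_\phi(b)\le Q_\phi((\gamma'b)b_0)$. By uniqueness, $b_\phi$ is a multiple of $b_0$, and the multiple is positive by Section 2. This proves (b), which implies (a).

Assume (a), with common direction $v$, and put $U=Z'v$. Let $\phi$ be the logistic score, so that $b_\phi=cv$ with $c>0$. Take a smooth compactly supported $\psi$ with $\mathbb E[U\psi(U)]=0$. For small $\epsilon>0$, the function
$$\bar\phi(u)=\phi(u)+\epsilon\int_0^u\psi(s/c)\,ds$$
is admissible. Its solution lies on the line through $v$, and the derivative of $a\mapsto Q_{\bar\phi}(av)$ vanishes at $a=c$. Hence $b_{\bar\phi}=cv$. Subtracting the two first-order conditions gives $\mathbb E[Z\psi(U)]=0$.

Thus the linear map $\psi\mapsto\mathbb E[Z\psi(U)]$ vanishes on the kernel of $\psi\mapsto\mathbb E[U\psi(U)]$. It must equal $\gamma\,\mathbb E[U\psi(U)]$ for some $\gamma$, which means that $\mathbb E[Z|U]=\gamma U$.

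It remains to show that $v=b_0$. Put $\kappa=\gamma'b_0$. For bounded even $k$,
$$\mathbb E[w(X)k(X'v)]=\mathbb E[Z'b_0\,k(U)]=\kappa\,\mathbb E[Uk(U)].$$
Taking $k(u)=1\{u=0\}$ shows that $\Pr(U=0)=0$. Taking $k(u)=1\{|u|\le\delta\}$ gives
$$\delta^{-1}\mathbb E\big[w(X)1\{|X'v|\le\delta\}\big]\le|\kappa|\Pr(|U|\le\delta)\to0,$$
so $v$ violates Assumption 3.1(i).

Next, $\phi(0)<Q_\phi(cv)\le\phi(c\,\mathbb EU)$ gives $\mathbb EU>0$. Since $\kappa\,\mathbb EU=\mathbb E[w(X)]>0$, we have $\kappa>0$. Therefore
$$\mathbb E[X'b_0\operatorname{sgn}(X'v)]=\mathbb E[Z'b_0\operatorname{sgn}U]=\kappa\,\mathbb E|U|\ge\mathbb E[w(X)],$$
so $v$ violates Assumption 3.1(ii) as well. Hence $v=b_0$, and (c) holds. ∎

### A.5 Proof of Proposition 1

The direction $-b_0$ satisfies Assumption 3.1(ii). Let $\theta\ne\pm b_0$.

**Case: the hyperplane $\{x'\theta=0\}$ meets $O$.** This always occurs in design (i). Since $\theta$ and $b_0$ are not parallel, the intersection contains a point with $x'b_0\ne0$. By continuity, $wf$ is bounded below by a positive constant on a ball around that point. For $\tilde\theta$ near $\theta$ and small $\delta$, the slab $\{|x'\tilde\theta|\le\delta\}$ meets this ball in volume at least $c\delta$, with $c>0$ fixed. This gives Assumption 3.1(i).

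**Case: the hyperplane misses $O$.** We are then in design (ii), and $X'\theta$ has a constant nonzero sign because $O$ is connected. By (4.1),
$$\mathbb E[w(X)]-\mathbb E[X'b_0]=-2\,\mathbb E[X'b_0(1-Y)]>0,$$
$$\mathbb E[w(X)]+\mathbb E[X'b_0]=2\,\mathbb E[X'b_0Y]>0.$$
This gives Assumption 3.1(ii). ∎

### A.6 Proof of Proposition 2

For each of the three paths, $G$ extends holomorphically to a neighborhood of every compact real interval. If $X$ is bounded, the integrand of $F$ is therefore holomorphic and uniformly bounded on a complex neighborhood of any real $(b,t)$.

For the band-limited path, the identity
$$\frac{z-\sin z}{z^3}=\frac12\int_0^1(1-s)^2\cos(sz)\,ds$$
shows that $g$ is entire with $|g(z)|\le Ce^{2|\operatorname{Im}z|}$. Integrating vertically from the real axis gives the same bound for $G$, with a larger $C$. For $\|\operatorname{Im}b\|<\lambda/4$ and bounded $t$, the integrand of $F$ is thus dominated by a multiple of $\|X\|e^{\lambda\|X\|/2}$, which is integrable.

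In both cases, $F$ is locally a dominated integral of holomorphic functions, and is therefore holomorphic. ∎

### A.7 Proof of Proposition 3

If $X$ has an even density $f$ and $\eta=(1+q)/2$ with $q$ odd, then $Z$ has density $f(1+q)$. We use this fact here and in Appendix A.8.

**Step 1: A model in which all surrogates give $v$.** Let $\mathcal X$ be the interior of the support. Write $x=uv+y$ with $y\perp v$, and put $\delta=v'b_0$. On the set $\mathcal C=\{x\in\mathcal X:\|y\|<\delta|u|\}$, the index $x'b_0$ has the sign of $u$. Define
$$q_0(x)=\tfrac12\operatorname{sgn}(u)\min\{1,(\delta|u|-\|y\|)_+\}.$$
Denote the listed surrogates by $\varphi_1,\dots,\varphi_m$. Under $q_0$, each has a unique maximizer, since this property uses only Assumption 2.1(ii)–(iii). By invariance under $y\mapsto-y$, the maximizer of $Q_{\varphi_j}$ is $c_jv$ for some $c_j$. Moreover, $c_j>0$ because $\int uq_0f>0$.

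**Step 2: A perturbation that the list cannot detect.** For bounded odd $\psi$, define
$$M(\psi)=\Big(\int x\,\varphi_j'(c_ju)\,\psi(x)f(x)\,dx\Big)_{j\le m}\in\mathbb R^{dm}.$$
For $\lambda=(\lambda_j)_{j\le m}$, symmetry gives $\lambda'M(\psi)=\frac12\int k_\lambda\psi f$, where
$$k_\lambda(x)=\sum_j(\lambda_j'x)\{\varphi_j'(c_ju)+\varphi_j'(-c_ju)\}$$
is odd and continuous.

Let $\mathcal D$ be the space of odd continuous functions with compact support in $\mathcal C$. If $\lambda\perp M(\mathcal D)$, then $k_\lambda=0$ on $\mathcal C$. For fixed $u\ne0$, the function $k_\lambda$ is affine in $y$, and every nonempty slice of $\mathcal X$ contains an open piece of $\mathcal C$. Hence $k_\lambda=0$ on $\mathcal X$.

It follows that the subspace $M(\mathcal D)\subseteq\mathbb R^{dm}$ contains $M(\psi_1)$, where $\psi_1(x)=\tanh(x'b_0)$. Choose $\psi_2\in\mathcal D$ with $M(\psi_2)=M(\psi_1)$, and set
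$$q=q_0+\epsilon(\psi_1-\psi_2).$$
For small $\epsilon>0$, we have $|\epsilon\psi_2|\le|q_0|$ and $|q|<1$. Then $q$ has the sign of $x'b_0$, so Assumption 2.1 holds, and Proposition 1 gives Assumption 3.1. The first-order conditions at $c_jv$ are unchanged. ∎

### A.8 Proof of Proposition 4

We first show that, when the signal is weak, all surrogates point in nearly the same direction.

**Lemma 3:** *Let $\beta>0$, and let $X\in\mathbb R^2$ have density $f(y)\propto\exp(-\|y\|^\beta)$. Let $\eta=(1+\epsilon q)/2$, where $q$ is odd, $|q|\le2$, and $m=\int yq(y)f(y)\,dy\ne0$. Given $\delta>0$, all sufficiently small $\epsilon>0$ have the property that $\|\theta_\phi-m/\|m\|\|<\delta$ for every admissible $\phi$.*

*Proof.* The maximizer is nonzero because $\nabla Q_\phi(0)=\phi'(0)\epsilon m$. Write it as $\rho\theta$ with $\rho>0$ and $\|\theta\|=1$. Suppose that $\xi=m/\|m\|-\theta$ has norm at least $\delta$. Then
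$$\|\xi\|\le2,\qquad\xi'\theta\le-\delta^2/2,\qquad\xi'm\ge\|m\|\delta^2/2.$$
Put $J(a)=-\int_{y_1\le a}y_1f>0$. By rotation invariance of $f$,
$$H(a):=\mathbb E\big[\xi'Z\,1\{Z'\theta\le a\}\big]=|\xi'\theta|\,J(a)+\epsilon\int_{y'\theta\le a}(\xi'y)qf.$$
Choose $\bar a>0$ with $4\int_{y_1>\bar a}\|y\|f<\|m\|\delta^2/2$. For $a\ge\bar a$, both terms are positive.

For $a\le\bar a$, we claim that $\int_{y_1\le a}\|y\|f\le CJ(a)$ for a constant $C$. Given $y_1=u\ne0$, the ratio $s=y_2/|u|$ has density proportional to $\exp\{-|u|^\beta(1+s^2)^{\beta/2}\}$. The mean of $|s|$ decreases in $|u|$ by likelihood ratio ordering, so it is bounded on $|u|\ge1$. This proves the claim for $a\le-1$. On $[-1,\bar a]$, the claim holds because $J$ is bounded away from zero.

Hence $H(a)\ge(\delta^2/2-4C\epsilon)J(a)$ for $a\le\bar a$. Thus $H>0$ everywhere once $\epsilon<\delta^2/(8C)$, and this bound does not involve $\phi$.

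Since $\phi$ is bounded above, $\phi'$ decreases to zero. Therefore $\phi'(\rho u)=\nu([u,\infty))$ for a nonzero measure $\nu$. The first-order condition and Fubini's theorem give
$$0=\mathbb E[\xi'Z\,\phi'(\rho Z'\theta)]=\int H\,d\nu>0,$$
a contradiction. ∎

Define
$$q_*(y)=\tanh(y_1)\{2+\tanh(y_1y_2)\}/3.$$
This odd function has the sign of $y_1$, while $m_*=\int yq_*f$ has a positive second coordinate.

*Remark.* Lemma 3 with $\beta=2$ and $q=q_*$ gives a normal design in which $b_0=(1,0)'$ and $b_{\phi,2}>0$ for all admissible $\phi$, as stated in Section 6.

*Proof of Proposition 4.* Let $(X_1,X_2)$ have the density $f$ of Lemma 3, and let $X_3$ be independent and uniform on $(-1,1)$. The stated moment condition holds. Write $x=(y,x_3)$ and $\bar Z=(Z_1,Z_2)'$.

**Step 1: A rapidly decaying band-limited function.** This construction is classical (Ingham, 1934). Fix $\sigma\in(\beta,1)$, take $a_j\propto j^{-1/\sigma}$ with $\sum_j2a_j=1$, and put
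$$h_0(u)=\prod_{j\ge1}\Big(\frac{\sin a_ju}{a_ju}\Big)^2,\qquad h(u)=\int_{u-1}^{u+1}h_0.$$
The function $h_0$ is the characteristic function of a sum of independent uniform variables, and that sum is supported in $[-1,1]$. In particular, $h_0$ is entire and has isolated zeros. Each factor with $a_j|u|\ge e$ is at most $e^{-2}$, so $h_0(u)\le Ce^{-c|u|^\sigma}$.

Therefore $h$ is even, positive, and $O(e^{-|u|^\beta})$, and its Fourier transform $\widehat h$ vanishes outside $[-1,1]$. Since $\|y\|^\beta\le|y_1|^\beta+|y_2|^\beta$, the ratio $h(y_1)h(y_2)/f(y)$ is bounded.

**Step 2: The model.** For $K>1$, define
$$r(y)=c_K\cos(Ky_1)\,\frac{h(y_1)h(y_2)}{f(y)},$$
where $c_K>0$ is small enough that $|r|\le1/K$. Let
$$q_K(y)=\operatorname{sgn}(y_1)\min\{1,|Ky_1|\}\,|r(y)|+\min\{1,(|Ky_1|-1)_+\}\,q_*(y),$$
$$2\eta(x)-1=\epsilon\{q_K(y)+x_3r(y)\},\qquad0<\epsilon<1/3.$$
The function $2\eta-1$ is odd, continuous, and less than one in absolute value.

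If $|Ky_1|\le1$, then $r>0$ and $2\eta-1=\epsilon(Ky_1+x_3)r(y)$. If $|Ky_1|>1$, then both $2\eta-1$ and $Ky_1+x_3$ have the strict sign of $y_1$. Hence Assumption 2.1 holds with $b_0\propto(K,0,1)'$, and Proposition 1 gives Assumption 3.1.

As $K\to\infty$, dominated convergence gives $m_K=\int yq_Kf\to m_*$. Fix $K$ so large that $m_{K,2}/\|m_K\|>2/(K-1)$. The vector $\bar Z$ has density $f(1+\epsilon q_K)$. By Lemma 3, we can fix $\epsilon$ so that, for every admissible $\phi$, the maximizer $\rho\theta$ of $Q_\phi$ on the plane $\{b_3=0\}$ has a unit direction with $\theta_2>1/(K-1)$.

**Step 3: The third first-order condition.** For such a direction $\theta$ and every real $s$,
$$\mathbb E\big[Z_3e^{is\theta'\bar Z}\big]=\frac\epsilon3\int e^{is\theta'y}r(y)f(y)\,dy=\frac{\epsilon c_K}6\big\{\widehat h(s\theta_1+K)+\widehat h(s\theta_1-K)\big\}\,\widehat h(s\theta_2).$$
The last factor vanishes if $|s|\ge K-1$, and the term in braces vanishes if $|s|<K-1$. By Fourier uniqueness, $\mathbb E[Z_3|\theta'\bar Z]=0$. Thus $\mathbb E[Z_3\phi'(\rho\theta'\bar Z)]=0$, and the maximizer on the plane satisfies all three first-order conditions. It therefore equals $b_\phi$. ∎

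### A.9 Proof of Corollary 1

Part (i) follows from the consistency of $\widehat\theta(t^*)$ and Theorem 1(i) with $P(\theta)=\theta_j$.

If the whole path is valid, then $\widehat\theta(t^*)-\widehat\theta(0)=O_p(n^{-1/2})$, so $\Pr(A_n)\to1$. In this case $\theta(0)=b_0$. The asymptotic variance of $a'\widehat\theta(0)$ is positive because $a$ is not a multiple of $b_0$. Hence $CI_n$ covers $a'b_0$ with limiting probability $1-\alpha$.

Suppose instead that the path is not wholly valid. If $\theta(t)=\theta(0)$ held for infinitely many $t$, then analyticity would make the path constant, and Theorem 1(i) would make that constant $b_0$. Hence the equality holds for only finitely many $t$, and $\theta(t^*)\ne\theta(0)$ almost surely. Consistency then gives $\Pr(A_n)\to0$. These two cases prove (ii) and (iii). ∎

## Bibliography

Awasthi, P., M.-F. Balcan, N. Haghtalab, and R. Urner (2015). Efficient learning of linear separators under bounded noise. *Conference on Learning Theory*.

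Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* 58, 1443–1458.

Buffoni, B. and J. Toland (2003). *Analytic Theory of Global Bifurcation*. Princeton University Press.

Chang, Y., J. Y. Park, and G. Yan (2026). Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Dancer, E. N. (1973). Global structure of the solutions of non-linear real analytic eigenvalue problems. *Proceedings of the London Mathematical Society* 27, 747–765.

Diakonikolas, I., T. Gouleakis, and C. Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *Advances in Neural Information Processing Systems*.

Diakonikolas, I., V. Kontonis, C. Tzamos, and N. Zarifis (2020). Learning halfspaces with Massart noise under structured distributions. *Conference on Learning Theory*. arXiv:2002.05632.

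Elliott, G., D. Ghanem, and F. Krüger (2016). Forecasting conditional probabilities of binary outcomes under misspecification. *Review of Economics and Statistics* 98, 742–755.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society* 9, 29–32.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Leng, Z., M. Tan, C. Liu, E. D. Cubuk, X. Shi, S. Cheng, and D. Anguelov (2022). PolyLoss: A polynomial expansion perspective of classification loss functions. *International Conference on Learning Representations*.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *Annals of Statistics* 17, 1009–1052.

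Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Long, P. M. and R. A. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 287–304.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3, 205–228.

Manski, C. F. (1985). Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. *Journal of Econometrics* 27, 313–333.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica* 51, 225–228.

Vijaykumar, S. and C. Lazar Reich (2022). Classification as direction recovery: Improved guarantees via scale invariance. arXiv:2205.08633.
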